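\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\bst}{\boldsymbol{\theta}}
\newcommand{\est}{\hat{\boldsymbol{\theta}}_{JS_2}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathsf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of Loss Concentration for the\\
Two-Cluster James-Stein Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-cluster James-Stein estimator of Srinath and Venkataramanan splits a
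Gaussian observation vector at its empirical mean, and shrinks each part towards
its own attractor. Their main theorem says that the normalized loss concentrates
exponentially around an explicit value, which also gives the asymptotic risk. We
give a short, self-contained proof. The loss is written exactly in terms of a few
averages of the centered data. The dependence caused by the random threshold is
then removed in one step, because each half of the centered noise vector has
density at most $\sqrt3$ times that of independent noise. Our bound holds for
every parameter vector, and its exponent contains a factor that measures the
balance of the clusters. Under the bounded-energy assumption used in the original
proof, it gives the original theorem with better dependence on the tuning
parameter. An example shows that the inequality is false for unrestricted
parameter vectors if the balance factor is omitted.
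\end{abstract}

\begin{IEEEkeywords}
Concentration inequalities, Gaussian mean estimation, James-Stein estimator,
Risk bounds
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that an unknown deterministic vector
$\bst\in\mathbb{R}^n$ is observed as
\[
\by=\bst+\bw,\qquad \bw\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}),
\]
with $\sigma$ known. An estimator $\hat{\bst}$ has loss
$\norm{\hat{\bst}-\bst}^2$ and risk
$R(\bst,\hat{\bst})=\E\norm{\hat{\bst}-\bst}^2$. James and Stein \cite{JS}
improved on the estimator $\by$ by shrinking it towards the origin, and Lindley
\cite{Lindley} proposed shrinking towards the empirical mean. Both rules gain
little when the entries of $\bst$ form two distant groups. Srinath and
Venkataramanan \cite{SV} therefore divide the observations into two clusters, and
estimate a separate attractor for each. Their main theorem \cite[Thm.~1]{SV}
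describes the loss and risk of this estimator. The difficulty is that the cluster
of each observation depends, discontinuously, on all the others.

This paper contributes the following.
\begin{itemize}
\item We prove the theorem from one elementary tail bound, one algebraic identity
and a few second-moment inequalities. The argument applies to every $\bst$. It
also improves the dependence on the estimator's window width $\delta$, from
$\delta^2$ to $\delta$ in the exponent, and from $O(\delta)$ to $O(\delta^2)$ in
the bias.
\item We settle how the constants depend on $\bst$. The concentration inequality
is printed in \cite{SV} with no condition on $\bst$, but its proof uses the
assumption $\limsup\norm{\bst}^2/n<\infty$. We obtain the printed inequality
under a weaker condition, and show that it is false with no condition at all.
\end{itemize}

\subsection{Related work}

The only earlier proof that we know is the one in \cite{SV}; the same authors'
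later paper \cite{SV2} concerns different estimators. That proof uses fifteen
lemmas. It replaces the random threshold by a fixed one separately for counts,
signal sums and noise sums, and studies the two tails of truncated Gaussian
variables. It then carries these bounds through products and reciprocals, and
treats the risk by uniform integrability, term by term. From \cite{SV} we keep
the idea of expressing the loss through the noise energy and the distances of
$\by$ and $\bst$ from the attracting vector. We use none of its lemmas, and we
never compare the clusters produced by two different thresholds.

Instead we use a familiar device for random walk bridges, namely that half of a
bridge has bounded density with respect to the unconditioned walk; see, e.g.,
\cite[Sec.~4]{Caravenna}. Diaconis and Freedman \cite{DF} made precise
comparisons of this type for samples conditioned on their sum. We combine the
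device with the usual proof of Bernstein's inequality \cite[Ch.~2]{BLM}. Much
more general decoupling inequalities for Gaussian vectors are known \cite{CDP},
but are not needed. The window correction in the estimator resembles the kernel
correction of Deledalle, Peyr\'e and Fadili \cite{DPF} for hard thresholding at a
fixed level.

Section~\ref{sec:est} defines the estimator and states the results.
Section~\ref{sec:proofs} contains the whole proof of the main theorem, and
Section~\ref{sec:conc} concludes. The counterexample is verified in the Appendix.

\subsection{Notation}

For $\mathbf{x}\in\mathbb{R}^n$ we write $\bar x=\frac1n\sum_i x_i$. Sums run
over $1\le i\le n$ unless indicated, and $\one$ is the vector of ones. The
indicator of an event $\mathcal{E}$ is $\ind{\mathcal{E}}$, and
$x_+=\max(x,0)$. The standard normal density and upper tail are $\phi$ and $Q$.
The letter $C$ denotes a positive constant that may change between occurrences.
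It depends only on $\sigma$ and on an arbitrary upper bound $\delta_0$ for
$\delta$.

\section{The two-cluster James-Stein estimator}\label{sec:est}

Let $n\ge2$ and $\delta>0$. Following \cite{SV}, put
$D=\frac{\sigma^2}{2\delta}\sum_i\ind{|y_i-\bar y|\le\delta}$ and define the
attractors
\[
a_1=\frac{\sum_i y_i\ind{y_i>\bar y}-D}{\sum_i\ind{y_i>\bar y}},\qquad
a_2=\frac{\sum_i y_i\ind{y_i\le\bar y}+D}{\sum_i\ind{y_i\le\bar y}}.
\]
Both denominators are positive almost surely. The attracting vector $\bnu$ has
$\nu_i=a_1$ if $y_i>\bar y$, and $\nu_i=a_2$ otherwise. The estimator and its
normalized loss are
\[
\est=\bnu+\left[1-\frac{n\sigma^2}{\norm{\by-\bnu}^2}\right]_+(\by-\bnu),
\qquad L_n=\frac1n\norm{\est-\bst}^2 .
\]

To describe the concentrating value, let $q_i=Q((\bar\theta-\theta_i)/\sigma)$
and
\[
p=\frac1n\sum_i q_i,\qquad c_1=\frac{\sum_i\theta_iq_i}{np},\qquad
c_2=\frac{\sum_i\theta_i(1-q_i)}{n(1-p)}.
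\]
The quantities appearing in \cite[Thm.~1]{SV} are
\begin{gather*}
\beta_n=\frac{\norm{\bst}^2}{n}-pc_1^2-(1-p)c_2^2,\qquad
\alpha_n=\beta_n-\frac{2\sigma(c_1-c_2)}{n}
\sum_i\phi\Big(\frac{\bar\theta-\theta_i}{\sigma}\Big),\\
\ell_n=\min\Big(\beta_n,\frac{\beta_n\sigma^2}{\alpha_n+\sigma^2}\Big).
\end{gather*}
We also need the spread $\rho_n=\norm{\bst-\bar\theta\one}^2/n$ and the balance
$v_n=p(1-p)$.

\begin{thm}\label{thm:main}
Fix $\sigma,\delta_0>0$. There are constants $k_0,C>0$, depending only on these
two numbers, with the following property. For every $n\ge2$,
$\bst\in\mathbb{R}^n$ and $0<\delta\le\delta_0$, there is a deterministic number
$b_n$ with $|b_n|\le C\delta^2$ such that:
\begin{enumerate}
\item[(1)] For every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Prob\big(|L_n-\ell_n-b_n|\ge\epsilon\big)\le
24\exp\left(-\frac{nk_0\delta v_n\min(\epsilon^2,1)}{\max(\rho_n,1)}\right).
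\end{equation}
\item[(2)] The risk satisfies
\begin{equation}\label{eq:risk}
\Big|\frac1nR(\bst,\est)-\ell_n-b_n\Big|\le
C\sqrt{\frac{\max(\rho_n,1)}{n\delta v_n}}.
\end{equation}
\end{enumerate}
Moreover, $v_n\ge\sigma^2/(2\pi(\rho_n+\sigma^2))$.
\end{thm}

The proof is in Section~\ref{subsec:main}. In \cite{SV} the deterministic bias
is written as $\kappa_n\delta+o(\delta)$ with $\kappa_n$ bounded. Our $b_n$ has
this form, with $\kappa_n=0$.

\begin{corr}[{\cite[Thm.~1]{SV}}]\label{cor:SV}
Fix $\delta>0$ and a sequence of vectors $\bst\in\mathbb{R}^n$, $n\ge2$.
\begin{enumerate}
\item[(1)] If $\limsup\norm{\bst}^2/n<\infty$, or more generally if
$\inf_n v_n>0$, then for all $n$ and $\epsilon>0$,
\begin{equation}\label{eq:SV}
\Prob\big(|L_n-\ell_n-b_n|\ge\epsilon\big)\le
K\exp\left(-\frac{nk\min(\epsilon^2,1)}{\max(\norm{\bst}^2/n,1)}\right).
\end{equation}
Here $K=24$, and $k>0$ is independent of $n$, with $k=\Theta(\delta^2)$ as
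$\delta\to0$.
\item[(2)] If $\limsup\norm{\bst}^2/n<\infty$, then
$\frac1nR(\bst,\est)-\ell_n-b_n\to0$.
\end{enumerate}
\end{corr}

\begin{proof}
We have $\rho_n\le\norm{\bst}^2/n$, so bounded energy implies $\inf_nv_n>0$.
Apply Theorem~\ref{thm:main} with $\delta_0=\max(\delta,1)$, and take
$k=k_0(\delta^2/\delta_0)\inf_nv_n$.
\end{proof}

\begin{rem}
In \cite{SV}, bounded energy is listed as a hypothesis only for statement (2).
It is also invoked in the proof of Lemma~11 there, on which statement (1) rests.
In addition, the constant in Lemma~6 there, which is applied to the cluster
proportions, degenerates as a proportion tends to zero. The next result shows
that no proof can avoid a restriction of this kind.
\end{rem}

\begin{prop}\label{prop:ex}
Let $\sigma=1$. There is a sequence of vectors $\bst$ with $\bar\theta=0$,
$\rho_n\to\infty$, $v_n\to0$ and $nv_n/\rho_n\to1$ such that, for every fixed
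$\delta>0$ and every deterministic sequence $x_n$,
\[
\liminf_{n\to\infty}\Prob\big(|L_n-x_n|\ge1/5\big)\ge1/e .
\]
\end{prop}

Along this sequence the right side of \eqref{eq:SV} tends to zero, whatever the
constants $K$ and $k$. So \eqref{eq:SV} fails there. For the same reason, the
factor $v_n$ in \eqref{eq:main} cannot be replaced by any $h(v_n)$ with
$h(v)/v\to\infty$ as $v\to0$. The proposition is not used in the proof of
Theorem~\ref{thm:main}.

\section{Proofs}\label{sec:proofs}

Subtract $\bar\theta\one$ from $\bst$ and $\by$, and then divide $\bst$, $\by$
and $\delta$ by $\sigma$. This leaves $v_n$ unchanged, and divides
$L_n,\alpha_n,\beta_n,\ell_n,\rho_n$ by $\sigma^2$. We may therefore assume that
$\bar\theta=0$ and $\sigma=1$. We drop the subscript $n$, and set
\[
\Lambda=1+\rho,\qquad \bxi=\bw-\bar w\one,\qquad
\bz=\by-\bar y\one=\bst+\bxi .
\]
Let $\Theta$ be a uniformly chosen entry of $\bst$, and let
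$W\sim\mathcal{N}(0,1)$ be independent of $\Theta$.

\subsection{Mathematical preliminaries}

The $\xi_i$ are dependent, but averages of functions of them obey the same kind
of bound as for independent noise. The functions need not be continuous.

\begin{lemma}\label{lem:tail}
Let $f:\mathbb{R}^2\to\mathbb{R}$ be measurable, and suppose that
$\E[f(\Theta,W)^2e^{|f(\Theta,W)|/4}]\le s^2$, where $s\ge0$. Then for every
$u>0$,
\[
\Prob\Big(\Big|\frac1n\sum_if(\theta_i,\xi_i)-\E f(\Theta,W)\Big|
>3u(s+4u)\Big)\le4e^{-nu^2}.
\]
\end{lemma}

\begin{proof}
Any $r\le\lceil n/2\rceil$ coordinates of $\bxi$ have covariance matrix
$\Sigma=\mathbf{I}_r-\frac1n\one_r\one_r^T$. Here
$\Sigma^{-1}\succeq\mathbf{I}_r$ and $\det\Sigma=1-r/n\ge1/3$. Their joint
density is therefore at most $\sqrt3$ times the standard Gaussian density.

Put $f_i(x)=f(\theta_i,x)-\E f(\theta_i,W)$, and let $|\lambda|\le1/4$. Split the
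indices into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The
Cauchy-Schwarz inequality, followed by the density bound on each set, gives
\[
\E\,e^{\frac\lambda2\sum_if_i(\xi_i)}
\le\sqrt3\prod_i\big(\E\,e^{\lambda f_i(W)}\big)^{1/2}
\le\sqrt3\,e^{n\lambda^2s^2/4}.
\]
The last step uses
$\log\E e^{Y}\le\E e^Y-1\le\E Y+\frac12\E[Y^2e^{|Y|}]$ with
$Y=\lambda f(\theta_i,W)$. Markov's inequality with $\lambda=\pm u/(s+4u)$ now
bounds each tail by $\sqrt3\exp(-\frac32nu^2+\frac14nu^2)\le2e^{-nu^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

Let $I_i=\ind{z_i>0}$ and $I=\ind{\Theta+W>0}$. We compare four averages with
four expectations:
\begin{align*}
\hat p&=\frac1n\sum_iI_i, & \hat T&=\frac1n\sum_i\theta_iI_i, &
\hat G&=\frac1n\sum_i\xi_iI_i, &
\hat H&=\frac1{2n\delta}\sum_i\ind{|z_i|\le\delta},\\
p&=\E I, & T&=\E[\Theta I], & G&=\E[WI], &
H&=\frac1{2\delta}\Prob(|\Theta+W|\le\delta).
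\end{align*}
Write also $\hat v=\hat p(1-\hat p)$, $\omega=\norm{\bw}^2/n$, $g(x)=\max(x,1)$
and $F(x,y)=y/g(x)$. We first express the loss in these terms.

\begin{lemma}\label{lem:loss}
Let $\hat A=\norm{\by-\bnu}^2/n$ and $\hat B=\norm{\bst-\bnu}^2/n$. Then
\begin{gather}
\hat A=\frac{\norm{\bz}^2}{n}+\frac{\hat H^2-(\hat T+\hat G)^2}{\hat v},\qquad
\hat B=\rho+\bar w^2+\frac{(\hat G-\hat H)^2-\hat T^2}{\hat v},\label{eq:AB}\\
L=F(\hat A,\hat B)+\big(1-1/g(\hat A)\big)(\omega-1).\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
Since $\sum_iz_i=0$, the definition of the attractors says that
$\nu_i=\bar w+d(I_i-\hat p)$, where $d=(\hat T+\hat G-\hat H)/\hat v$. Hence
\[
\hat A=\norm{\bz}^2/n-2d(\hat T+\hat G)+d^2\hat v,\qquad
\hat B=\rho+\bar w^2-2d\hat T+d^2\hat v ,
\]
and substituting for $d$ gives \eqref{eq:AB}. With $\gamma=1/g(\hat A)$ we have
$\est-\bst=(1-\gamma)\bw+\gamma(\bnu-\bst)$. Thus
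$L=(1-\gamma)\omega+\gamma\hat B-\gamma(1-\gamma)\hat A$. This is
\eqref{eq:loss}, because either $\gamma=1$ or $\gamma\hat A=1$.
\end{proof}

We turn to the expectations. We have $c_1=T/p$, $c_2=-T/(1-p)$ and
$G=\frac1n\sum_i\phi(\theta_i)$, so $\beta=\rho-T^2/v$ and
$\alpha=\beta-2TG/v$. The deterministic counterparts of \eqref{eq:AB} are
therefore
\begin{equation}\label{eq:ABpop}
\begin{aligned}
A&:=\Lambda+\frac{H^2-(T+G)^2}{v}=\alpha+1+\frac{H^2-G^2}{v},\\
B&:=\rho+\frac{(G-H)^2-T^2}{v}=\beta+\frac{(G-H)^2}{v}.
\end{aligned}
\end{equation}
Define $S\ge0$ by $S^2=\E\Var(I\mid\Theta)$, and note that $S^2\le\Var I=v$.

\begin{lemma}\label{lem:pop}
We have $\alpha+1>0$, and
\begin{gather}
T^2\le\rho v,\qquad G^2\le v,\qquad (H-G)^2\le C\delta^4v,\qquad
\Lambda v\ge\frac1{2\pi},\label{eq:cs}\\
|T|S/v\le\sqrt\beta\le1+\sqrt{\alpha+1}.\label{eq:res}
\end{gather}
\end{lemma}

\begin{proof}
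By Cauchy-Schwarz, $(\E[YI])^2\le v\,\E Y^2$ whenever $\E Y=0$. The four bounds
in \eqref{eq:cs} come from taking $Y$ to be $\Theta$, $W$, $\psi-W$ and
$\Theta+W$, where $\psi=e^{-\delta^2/2}\sinh(\delta W)/\delta$. For the third,
the identity $\E[Ie^{\pm\delta W-\delta^2/2}]=\Prob(\Theta+W\pm\delta>0)$ gives
$H=\E[\psi I]$. Also $\E[W\psi]=1$ and $\E\psi^2=\sinh(\delta^2)/\delta^2$, so
$\E(\psi-W)^2=\sinh(\delta^2)/\delta^2-1\le C\delta^4$. For the fourth, Jensen's
inequality gives $\E(\Theta+W)_+\ge\E W_+=1/\sqrt{2\pi}$.

Next let $U=\Theta-(T/v)(I-p)$. Expanding the squares gives $\E U^2=\beta$ and
$\E(U+W)^2=\alpha+1$. The latter is positive, since $U$ takes finitely many
values. Now \eqref{eq:res} follows from
$\E U^2\ge\E\Var(U\mid\Theta)=T^2S^2/v^2$ and the triangle inequality in $L^2$.
\end{proof}

\emph{The concentrating value.} Since $g$ is $1$-Lipschitz, for $y\ge0$ we have
\begin{equation}\label{eq:ratio}
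|F(x,y)-F(x',y')|\le\frac{|y-y'|+F(x,y)\,|x-x'|}{g(x')}.
\end{equation}
By Lemma~\ref{lem:pop}, $\ell=F(\alpha+1,\beta)\le4$. By \eqref{eq:ABpop} and
\eqref{eq:cs}, $|A-\alpha-1|+|B-\beta|\le C\delta^2$. So \eqref{eq:ratio} shows
that $b:=F(A,B)-\ell$ satisfies $|b|\le C\delta^2$. The lower bound on $v$ in the
theorem is part of \eqref{eq:cs}. It remains to compare $L$ with $F(A,B)$.

\emph{Concentration of the averages.} Let $0<\eta\le1$, and put
$t=\eta\sqrt{v/\Lambda}\le1$ and $u=t\sqrt\delta$. Apply Lemma~\ref{lem:tail} to
the following five functions.
\[
\begin{array}{c|c|c}
f(\theta,x) & s & \text{resulting bound}\\ \hline
\ind{\theta+x>0}-Q(-\theta) & CS & |\hat p-p|\le Ct(S+t)\\
\theta\,(\ind{\theta+x>0}-\ind{\theta>0}) & C & |\hat T-T|\le Ct\\
x\,\ind{\theta+x>0} & C & |\hat G-G|\le Ct\\
\ind{|\theta+x|\le\delta} & C\sqrt\delta & |\hat H-H|\le Ct\\
x^2 & C & \big|\norm{\bxi}^2/n-1\big|\le Ct
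\end{array}
\]
The first and fourth functions are at most $1$ in absolute value, and their mean
squares are at most $S^2$ and $\delta$, respectively. The second and third are at
most $|x|$ in absolute value. For the fifth, $\E[W^4e^{W^2/4}]<\infty$. This
justifies the values of $s$.

The Gaussian tail bound also gives $|\bar w|\le\sqrt2\,u$ and
$|\langle\bst,\bw\rangle|/n\le\sqrt{2\rho}\,u$, each with failure probability at
most $2e^{-nu^2}$. All seven bounds therefore hold on an event $\mathcal{E}$ with
\begin{equation}\label{eq:event}
\Prob(\mathcal{E}^c)\le24\,e^{-n\delta v\eta^2/\Lambda}.
\end{equation}
We have $\omega=\norm{\bxi}^2/n+\bar w^2$ and
$\norm{\bz}^2=n\rho+2\langle\bst,\bw\rangle+\norm{\bxi}^2$. So on $\mathcal{E}$,
\begin{equation}\label{eq:easy}
\bar w^2+|\omega-1|+\big|\norm{\bz}^2/n-\Lambda\big|\le C\eta .
\end{equation}

\emph{Statement (1).} We work on $\mathcal{E}$. There,
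$|\hat v-v|\le|\hat p-p|\le Ct(S+t)\le C\eta v$. Hence $\hat v\ge v/2$ provided
that $\eta\le\eta_0$, where $\eta_0\in(0,1]$ depends only on $\delta_0$.

Let $X$ be any of $T$, $T+G$, $H$, $G-H$, and let $\hat X$ be the corresponding
average. Then $|\hat X-X|\le Ct$, and $|X|\le|T|+C\sqrt v\le C\sqrt{\Lambda v}$
by \eqref{eq:cs}. Using \eqref{eq:res} and $\alpha+1\le A+C$, we get
\[
|X|t/v\le C\eta,\qquad |X|S/v\le\sqrt\beta+C\le Cg(A).
\]
It follows that
\begin{align*}
\Big|\frac{\hat X^2}{\hat v}-\frac{X^2}{v}\Big|
&\le\frac{2|\hat X^2-X^2|}{v}+\frac{2X^2|\hat v-v|}{v^2}\\
&\le\frac{Ct^2}{v}+\frac{C|X|t}{v}\Big(1+\frac{|X|S}{v}+\frac{|X|t}{v}\Big)
\le C\eta\,g(A).
\end{align*}
Comparing \eqref{eq:AB} with \eqref{eq:ABpop}, and using \eqref{eq:easy}, we
obtain $|\hat A-A|+|\hat B-B|\le C\eta\,g(A)$. The triangle inequality gives
$\hat B\le2\hat A+2\omega$, so $F(\hat A,\hat B)\le2+2\omega$, which is at most
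$C$ on $\mathcal{E}$. Now \eqref{eq:loss}, \eqref{eq:ratio} and \eqref{eq:easy}
yield
\[
\Delta:=|L-F(A,B)|\le C_1\eta\quad\text{on }\mathcal{E},
\]
where $C_1$ depends only on $\delta_0$. Choose
$\eta=\min(\eta_0,1/(2C_1))\min(\epsilon,1)$. Since $\Lambda\le2\max(\rho,1)$,
the bound \eqref{eq:event} gives \eqref{eq:main}.

\emph{Statement (2).} The inequality $F(\hat A,\hat B)\le2+2\omega$ also holds
off $\mathcal{E}$. So $0\le L\le3+3\omega$ by \eqref{eq:loss}, and hence
$\E\Delta^2\le C$. Put $\tau=nk_0\delta v/\max(\rho,1)$. By \eqref{eq:main} and
Cauchy-Schwarz,
\[
|\E L-F(A,B)|\le\E\Delta\le\int_0^124e^{-\tau\epsilon^2}\,d\epsilon
+\sqrt{24e^{-\tau}\,\E\Delta^2}\le\frac{C}{\sqrt\tau}.
\]
This is \eqref{eq:risk}, and the theorem is proved. \hfill$\square$

\section{Concluding remarks}\label{sec:conc}

After centering, the threshold of the two-cluster estimator is fixed at zero, and
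Lemma~\ref{lem:tail} shows that the resulting dependence costs only constant
factors. Since Theorem~\ref{thm:main} is uniform in small $\delta$, the window
may shrink with $n$. For bounded energy, $\frac1nR(\bst,\est)-\ell_n\to0$
whenever $\delta\to0$ and $n\delta\to\infty$, which is the bandwidth condition
found in \cite{DPF} for hard thresholding. In particular, the error is
$O(n^{-1/4})$ for the choice $\delta=5/\sqrt n$ used in the simulations of
\cite{SV}. We have not treated the hybrid and multiple-cluster extensions in
\cite{SV}. The latter allow thresholds that centering does not fix, and these
need a further argument.

\appendix[Proof of Proposition \ref{prop:ex}]

For large $n$, define $m$ by $Q(m)=1/n$, so that $m\sim\sqrt{2\log n}$. Put
$N=\lceil m\sqrt n\rceil$ and $M=m(n-N)/N\sim\sqrt n$. Let $\theta_i=M$ for
$i\le N$, and $\theta_i=-m$ for $i>N$. Then $\bar\theta=0$,
$\rho=mM\sim m\sqrt n$, and $v\sim p\sim N/n\sim m/\sqrt n$. This gives the
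stated limits of $\rho$, $v$ and $nv/\rho$.

With probability tending to one, $|\bar w|\le n^{-1/4}$ and
$\max_i|w_i|\le2m$. We work on this event. For large $n$, it implies
$z_i>\delta$ for all $i\le N$. Let $J$ be the number of indices $i>N$ with
$z_i>0$. Then $J$ lies between the two binomial counts
$\#\{i>N:w_i>m\pm n^{-1/4}\}$. Since $Q(x)\sim\phi(x)/x$, the unconditional mean
of each count tends to $1$. Hence $J$ converges in distribution to a Poisson
variable with mean $1$.

Similarly, $2n\delta\hat H\le\#\{i>N:w_i\ge m-\delta-1\}$, and this count has
mean $e^{O(m)}=n^{o(1)}$. Also $n\hat T=NM-Jm$ and
$n\hat G=\sum_{i\le N}w_i-N\bar w+O(mJ)$. Therefore
\[
\hat H=o_P(n^{-1/2}),\qquad \hat T=O_P(m),\qquad
\hat G=O_P(\sqrt N/n),\qquad 1/\hat v=O_P(n/N).
\]
It follows that $\hat H^2/\hat v$, $\hat G^2/\hat v$ and $\hat T\hat G/\hat v$
are all $o_P(1)$.

The quantity $\rho-\hat T^2/\hat v$ is the mean squared deviation of the
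$\theta_i$ from their averages within the two clusters. The upper cluster has $N$
entries equal to $M$ and $J$ entries equal to $-m$, and $\bst$ is constant on the
lower cluster. So
\[
\rho-\frac{\hat T^2}{\hat v}=\frac{(M+m)^2}{n}\cdot\frac{NJ}{N+J}=J+o_P(1).
\]
Since $\rho/n\to0$, we have $\norm{\bz}^2/n=\rho+1+o_P(1)$. Lemma~\ref{lem:loss}
now gives $\hat A=J+1+o_P(1)$, $\hat B=J+o_P(1)$, and
\[
L=\frac{J}{J+1}+o_P(1).
\]
Thus each of the events $\{|L|<1/20\}$ and $\{|L-1/2|<1/20\}$ has probability
tending to $1/e$. Any number $x_n$ is at distance at least $1/4$ from one of $0$
and $1/2$, so one of these two events implies $|L-x_n|\ge1/5$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{JS}
W.~James and C.~Stein, ``Estimation with quadratic loss,'' in \emph{Proc. Fourth
Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~361--379.

\bibitem{Lindley}
D.~V. Lindley, ``Discussion on Professor Stein's paper,'' \emph{J. Roy. Statist.
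Soc. Ser. B}, vol.~24, pp.~285--287, 1962.

\bibitem{SV}
K.~P. Srinath and R.~Venkataramanan, ``Cluster-seeking James-Stein estimators,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018. arXiv:1602.00542.

\bibitem{SV2}
K.~P. Srinath and R.~Venkataramanan, ``Empirical Bayes estimators for
high-dimensional sparse vectors,'' arXiv:1707.09161.

\bibitem{Caravenna}
F.~Caravenna, ``On the maximum of conditioned random walks and tightness for
pinning models,'' arXiv:1805.10272.

\bibitem{DF}
P.~Diaconis and D.~A. Freedman, ``Conditional limit theorems for exponential
families and finite versions of de Finetti's theorem,'' \emph{J. Theoret.
Probab.}, vol.~1, pp.~381--410, 1988.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\bibitem{CDP}
W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older
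inequalities for Gaussian random vectors,'' arXiv:1306.2410.

\bibitem{DPF}
C.-A. Deledalle, G.~Peyr\'e, and J.~Fadili, ``Stein COnsistent Risk Estimator
(SCORE) for hard thresholding,'' arXiv:1301.5874.

\end{thebibliography}
\end{document}
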